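# Open-Loop, Closed-Loop and Competitive Capacity Expansion with Any Number of Specialized Generators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murphy and Smeers compared three models of investment in power generation for a duopoly with affine demand. They found that the closed-loop Cournot equilibrium, if there is one, lies between the open-loop and competitive equilibria. We prove this ordering of total capacities for any number of generators, each with a single technology of its own, and for a class of concave demand curves ordered across load segments. Under a curvature condition that affine demand satisfies, the ordering also holds for consumer surplus and for the energy produced in the $k$ highest segments, for every $k$. It does not hold segment by segment, and one of our counterexamples belongs to the original duopoly model. With affine demand we also bound the gap: a pure closed-loop equilibrium has at most $6/5$ of the open-loop capacity, whatever the numbers of generators and segments. This constant is exact for local equilibria and cannot be lowered to $1.18$ for global ones. Finally, for a duopoly with affine demand, we remove the existence hypothesis. Mixed equilibria always exist, and all of them satisfy the capacity and energy orderings in expectation.

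**Keywords:** Electric utilities; Capacity expansion; Open and closed-loop equilibria; Cournot oligopoly; Majorization

## 1 Introduction: Comparing models of investment in generation

A modeler who wants to represent market power in generation investment faces a choice. In an open-loop model, generators decide on capacity and sales together, as they would under long-term contracts. In a closed-loop model they build first and meet in a spot market afterwards. The second description suits merchant plants, but it leads to an equilibrium problem subject to equilibrium constraints, which is nonconvex and may have no pure-strategy solution. It is therefore useful to know what the simpler models reveal about it.

The economic difference between the two is the commitment value of capacity studied by Dixit (1980): a plant that is already built discourages production by rivals. Gabszewicz and Poddar (1997) analyze simultaneous capacity choices by two identical firms facing uncertain demand. Murphy and Smeers (2002, 2005) bring in the technological asymmetry of the power sector. One of their generators builds peak plants, the other builds base plants, and demand is affine with a common slope in all load segments. Their Theorem 7 places closed-loop capacity and production between the open-loop and competitive levels. Their proof classifies the operating regimes of the two players, and their Theorem 9 points out that a pure equilibrium need not exist. Our references to their statements and proofs are to the 2002 version.

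Later work goes in several directions. Grimm and Zöttl (2008) establish underinvestment by symmetric Cournot firms facing uncertain demand. Zöttl (2010) lets firms choose portfolios of technologies and finds too little total capacity, together with an incentive to overbuild base plants. Meunier (2010) studies distortions of the technology mix when firms differ in the technologies available to them. Wogrin et al. (2013) compare open and closed-loop equilibria under conjectural variations, and show that the equivalence they obtain with one load period breaks down with several. Chevalier-Roignant et al. (2021) examine how uncertainty affects the capacities of oligopolists with unequal costs. To our knowledge, this literature contains neither the three-way ordering for an arbitrary number of asymmetric generators nor a uniform bound on the gap between the two Cournot models.

We keep the assumption that each generator specializes in one technology, but we allow any number of generators with arbitrary positive costs. We obtain three results.

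First, total capacities remain ordered for the concave demand curves described in Section 2. Under a curvature condition, so do consumer surplus, and production and prices cumulated from the peak (Theorem 1). Cumulation cannot be avoided. The segment-by-segment comparison with the open-loop model holds for two generators and can fail for three. The corresponding comparison with perfect competition can fail even for two, so this part of the original theorem needs a correction.

Second, with affine demand, capacity at a pure closed-loop equilibrium exceeds open-loop capacity by at most twenty percent (Theorem 2). Solving the open-loop model thus bounds closed-loop capacity from both sides.

Third, for a duopoly with affine demand, the capacity and cumulative comparisons hold in expectation at every mixed equilibrium (Theorem 3). They therefore apply to all instances of the original model.

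Section 2 describes the system. Sections 3 and 4 give the competitive and open-loop equilibrium conditions. Section 5 compares the closed-loop model with these two, and Section 6 takes up mixed strategies. Section 7 concludes. The proofs are collected in the appendix.

## 2 Background

There is a single node. The load duration curve consists of segments $s=1,\dots,S$ of durations $w_s>0$, with $s=1$ the peak. Generator $i=1,\dots,n$ has unit investment cost $K_i>0$ and unit operating cost $\nu_i>0$. It builds capacity $x_i\ge0$ and produces $y_{is}\in[0,x_i]$. We write $X=\sum_i x_i$ and $q_s=\sum_i y_{is}$, and we set $y_{i,S+1}=q_{S+1}=0$.

Demand at price $p$ in segment $s$ is

$$D_s(p)=\frac{\alpha_s-d(p)}{\beta_s},\qquad \alpha_1\ge\dots\ge\alpha_S>0,\qquad 0<\beta_1\le\dots\le\beta_S. \tag{1}$$

The function $d$ is convex and continuously differentiable on $[0,\infty)$, with $d(0)=0$ and $d'(p)>0$ for $p>0$. These assumptions hold throughout. Concave demand with additive shifts is familiar from Klemperer and Meyer (1989) and Green and Newbery (1992), and (1) allows changes of scale as well.

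The inverse demand $P_s$ is set to zero beyond $\alpha_s/\beta_s$. Its absolute slope at a positive price $p$ is

$$h_s(p)=\beta_s/d'(p),$$

which is nonincreasing in $p$ and nondecreasing in $s$.

We call demand *regular* if $1/d'$ is convex on $(0,\infty)$, and *affine* if $d(p)=p$. Demand is regular for $d(p)=p^\gamma$ with $\gamma\ge1$, and for $d(p)=e^p-1$. Murphy and Smeers treat the affine case with $n=2$, $w_s=1$ and $\beta_s=\beta$.

Market outcomes will be compared through

$$Y_k=\sum_{s\le k}w_sq_s,\qquad V_k=\sum_{s\le k}w_sp_s,\qquad C=\sum_s w_s\int_{p_s}^{P_s(0)}D_s(p)\,dp. \tag{2}$$

Let $W_k=\sum_{s\le k}w_s$. Then $Y_k$ is the energy supplied in the $W_k$ hours of highest demand, $V_k$ is the price of one unit of power delivered throughout those hours, and $C$ is consumer surplus. Comparing all the $Y_k$ is a weighted form of weak majorization (Marshall et al. (2011)).

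Superscripts $m$, $o$ and $c$ refer to arbitrary competitive, open-loop and closed-loop equilibria. We write $z^+=\max\{z,0\}$.

## 3 The competitive benchmark: equilibrium conditions

At a competitive equilibrium, $q_s^m=D_s(p_s^m)$. Generator $i$ runs at capacity when $p_s^m>\nu_i$ and is idle when $p_s^m<\nu_i$. Investment satisfies

$$\sum_s w_s(p_s^m-\nu_i)^+\le K_i,\qquad\text{with equality if }x_i^m>0. \tag{3}$$

In particular,

$$V_k^m\le K_i+\nu_iW_k\qquad\text{for all } i \text{ and } k. \tag{4}$$

We use the word *profile* for a sequence of prices $p_s>0$ and quantities $q_s=D_s(p_s)\ge0$, both nonincreasing in $s$.

**Lemma 1** *The competitive prices and quantities form a profile.*

The next lemma reduces the comparison of two profiles to that of their cumulated prices.

**Lemma 2** *If two profiles satisfy $V_k\le V'_k$ for all $k$, then $Y_k\ge Y'_k$ for all $k$, and $C\ge C'$.*

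## 4 The open-loop Cournot model

### 4.1 The short-term equilibrium

Both Cournot models share the same operating conditions. A generator with spare capacity supplies

$$\sigma_{is}(p)=(p-\nu_i)^+/h_s(p)$$

when the equilibrium price is $p$. The following lemma extends the sensitivity analysis of Murphy and Smeers to our setting.

**Lemma 3** *For given capacities $x$, segment $s$ has a unique pure Cournot equilibrium. It is the solution of*

$$D_s(p_s)=\sum_i y_{is},\qquad y_{is}=\min\{x_i,\sigma_{is}(p_s)\},\qquad p_s>0. \tag{5}$$

*The price $p_s(x)$ is continuous in $x$ and nonincreasing in each $x_i$. Both $p_s(x)$ and $y_{is}(x)$ are nonincreasing in $s$.*

The segments in which $y_{is}=x_i$ are thus $1,\dots,k_i$, for some $k_i=k_i(x)\in\{0,\dots,S\}$. We denote by $\mu_s$ the number of generators with spare capacity in segment $s$, that is, with $y_{is}<x_i$. The scarcity rent of generator $i$ is

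$$\lambda_{is}(x)=\big(p_s-\nu_i-x_ih_s(p_s)\big)^+.$$

By (5), it vanishes if $y_{is}<x_i$, and it equals $p_s-\nu_i-y_{is}h_s(p_s)$ if $y_{is}>0$.

### 4.2 Investment conditions

In the open-loop game, generator $i$ chooses $x_i$ and its outputs to maximize

$$\sum_sw_s\big(P_s(q_s)-\nu_i\big)y_{is}-K_ix_i,$$

taking the outputs of its rivals as given. It never pays to produce at a zero price, and the program is otherwise concave. The equilibria are therefore characterized by the Karush-Kuhn-Tucker conditions, which are (5) and

$$\sum_s w_s\lambda_{is}(x^o)\le K_i,\qquad\text{with equality if }x_i^o>0. \tag{6}$$

Since $K_i>0$, all capacity is used at the peak, so $q_1^o=X^o$. Moreover, whenever $y^o_{ik}>0$ and $y^o_{i,k+1}<x_i^o$, condition (6) reads

$$K_i=\sum_{s\le k}w_s\big(p_s^o-\nu_i-y^o_{is}h_s(p_s^o)\big). \tag{7}$$

## 5 The closed-loop Cournot model

### 5.1 Definition and equilibrium conditions

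In the closed-loop game, generators choose capacities simultaneously and anticipate (5). Their payoffs are

$$\Pi_i(x)=\sum_sw_s\big(p_s(x)-\nu_i\big)y_{is}(x)-K_ix_i .$$

A *closed-loop equilibrium* is a pure Nash equilibrium of this game. Following the approach of Hu and Ralph (2007), we also consider *local* closed-loop equilibria, at which each $x_i$ need only be a local maximizer of $\Pi_i$. Every closed-loop equilibrium is a local one.

Payoffs have kinks, and an equilibrium may lie at one of them. We therefore replace the investment criterion in Theorem 3 of Murphy and Smeers by two inequalities. Define

$$\theta_s=\begin{cases}h_s(p_s)/(1+\mu_s)&\text{if $\mu_s=0$ or demand is affine,}\\ 0&\text{otherwise.}\end{cases}$$

For use in Section 6, we allow the capacities of rivals to be random.

**Lemma 4** *Let $x_i$ be a local maximizer of $\mathbb E\,\Pi_i$, where the expectation is over fixed or random rival capacities. Then*

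$$K_i\ge\mathbb E\sum_sw_s\lambda_{is}. \tag{8}$$

*If $x_i>0$, then also*

$$K_i\le\mathbb E\sum_{s\le k_i}w_s\big(p_s-\nu_i-\theta_sx_i\big). \tag{9}$$

### 5.2 Closed-loop versus open-loop and competitive models

Each of these inequalities delivers one side of the comparison. The first says that no generator has scarcity rents in excess of its investment cost. The open-loop equilibrium has the least total capacity among all systems with this property.

**Proposition 1** *Suppose $\sum_sw_s\lambda_{is}(x)\le K_i$ for all $i$. Then $X\ge X^o$. If demand is regular, then also $V_k(x)\le V_k^o$ for all $k$.*

The second implies that each plant recovers its investment cost in the segments where it runs at capacity. Such a system cannot be larger than the competitive one.

**Proposition 2** *Suppose $K_i\le\sum_{s\le k_i(x)}w_s(p_s(x)-\nu_i)$ whenever $x_i>0$. Then $X\le X^m$, and $V_k(x)\ge V_k^m$ for all $k$.*

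These propositions lead to the main comparison.

**Theorem 1** *Let demand satisfy (1), let $n$ be arbitrary, and let $x^c$ be a local closed-loop equilibrium.*

*(a) Total capacities satisfy*

$$X^o\le X^c\le X^m .$$

*Moreover $C^c\le C^m$, and $V_k^m\le V_k^c$ and $Y_k^c\le Y_k^m$ for all $k$.*

*(b) If demand is regular, then for all $k$*

$$Y_k^o\le Y_k^c\le Y_k^m,\qquad V_k^m\le V_k^c\le V_k^o,\qquad C^o\le C^c\le C^m .$$

*(c) If $n=2$, then $q_s^o\le q_s^c$ in every segment, whether or not demand is regular.*

With $k=1$, part (b) orders peak production and peak prices. With $k=S$, it orders annual energy and time-averaged prices.

### 5.3 The size of the gap

One might expect the commitment effect to grow with the number of rivals. Two forces are at work, however. A generator that faces more flexible rivals has a stronger incentive to overbuild, but those rivals also cancel more of its additional capacity by building less. With affine demand the net effect is uniformly bounded.

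**Theorem 2** *Let demand be affine and let $x^c$ be a local closed-loop equilibrium. Number the generators with $x_i^c>0$ as $1,\dots,N$, so that $k_1(x^c)\le\dots\le k_N(x^c)$. Then*

$$X^c-X^o\le\sum_{r=2}^N\frac{r-1}{r(r+1)}\,x_r^c\le\frac16\sum_{r=2}^Nx_r^c. \tag{10}$$

*Consequently*

$$X^o\le X^c\le\min\Big\{\tfrac65X^o,\;X^m\Big\}.$$

The constants are already approached in very small systems.

**Proposition 3** *Consider systems with affine demand, two generators and two segments.*

*(a) The factor $1/6$ in (10) cannot be reduced, even for closed-loop equilibria.*

*(b) The factor $6/5$ cannot be reduced for local closed-loop equilibria.*

*(c) There are closed-loop equilibria with $X^c>1.18\,X^o$.*

### 5.4 Limits of the comparison

Three examples explain the form of Theorem 1. They have affine demand and $w_s=\beta_s=1$, and their closed-loop equilibria are global. Adding a constant to all intercepts and operating costs only translates prices, so we quote all three net of the lowest operating cost.

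**Example 1** Take $\alpha=(27,5)$, $(K_1,\nu_1)=(10,5)$ and $(K_2,\nu_2)=(19,0)$.

| Equilibrium | Capacities | Prices | Production |
|---|---|---|---|
| Open and closed-loop | $(5,2)$ | $(20,3)$ | $(7,2)$ |
| Competitive | $(11,1)$ | $(15,4)$ | $(12,1)$ |

Here $q_2^c>q_2^m$. The data satisfy the cost assumptions of Murphy and Smeers, namely $K_1+\nu_1<K_2+\nu_2$ and $K_2+2\nu_2<K_1+2\nu_1$. Their Theorem 7 therefore cannot be read segment by segment, as it is in its proof. That proof omits the case where competitive peak plants are idle while competitive base plants run at capacity. The underlying phenomenon, too much base capacity under market power, is the one found by Zöttl (2010) in a portfolio model.

**Example 2** Take $\alpha=(400,150,12)$ and three generators with $(K_i,\nu_i)=(206,100)$, $(350,12)$ and $(432,0)$.

| Equilibrium | Capacities | Prices | Production |
|---|---|---|---|
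| Open-loop | $(28,33,5)$ | $(334,106,7)$ | $(66,44,5)$ |
| Closed-loop | $(25,40,4)$ | $(331,103,8)$ | $(69,47,4)$ |

Here $q_3^c<q_3^o$, because strategic investment by generator 2 displaces base capacity. Part (c) of Theorem 1 thus stops at two generators.

**Example 3** This example drops specialization. Take $\alpha=(500,200,100)$. Generator 1 has the technology $(K,\nu)=(405,50)$. Generator 2 can build both base plants $(490,0)$ and peak plants $(175,200)$.

| Equilibrium | Generator 1 | Generator 2 (base, peak) | Prices |
|---|---|---|---|
| Open-loop | $27$ | $(38,11)$ | $(424,135,56)$ |
| Closed-loop | $25$ | $(45,5)$ | $(425,130,52.5)$ |

Here $X^c=75<76=X^o$. The ordering of total capacities can therefore fail as soon as one generator has two technologies.

## 6 Existence and mixed strategies in the closed-loop Cournot model

The preceding results are silent when there is no equilibrium in pure strategies. We now let generators randomize their capacities independently. The realized capacities are observed before the spot market opens. Let $\underline x_i$ and $\overline x_i$ be the smallest and largest points of the support of generator $i$'s strategy.

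**Theorem 3** *Under (1), the closed-loop game has a mixed equilibrium. Every mixed equilibrium has the following properties.*

*(a) For any $n$, we have $X^o\le\sum_i\overline x_i$ and $\sum_i\underline x_i\le X^m$.*

*(b) If $n=2$ and demand is affine, then $X^o\le\mathbb EX^c$, and $X^c\le X^m$ with probability one. Moreover, for all $k$,*

$$Y_k^o\le\mathbb EY_k^c\le Y_k^m,\qquad V_k^m\le\mathbb EV_k^c\le V_k^o .$$

## 7 Conclusion

The ranking of the three investment models depends neither on duopoly nor on affine demand. With specialized generators and demand of the form (1), it holds for total capacity. With regular demand it extends to the whole load duration curve, provided production is cumulated from the peak. With affine demand, the open-loop model accounts for at least five sixths of the capacity of any pure closed-loop equilibrium. These bounds also cover local equilibria, so they can be used to check numerical solutions whose global optimality has not been verified.

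Two questions remain. We have located the largest ratio $X^c/X^o$ over global equilibria only between $1.18$ and $1.2$. We have also proved the comparison in expectation for mixed equilibria only for two generators and affine demand.

## Appendix

We use the following observation repeatedly. Given two profiles, say that $p$ *crosses* $p'$ at $k$ if $p_k>p'_k$ and either $k=S$ or $p_{k+1}\le p'_{k+1}$. In that case

$$q'_k>q_k\ge q_{k+1}\ge q'_{k+1}. \tag{A.1}$$

If $V_k-V'_k$ is positive for some $k$, then $p$ crosses $p'$ at the first index that maximizes this difference.

### Proof of Lemma 1

Prices are positive, because demand is positive and supply is zero at a zero price. By the supply rule, a segment with a strictly higher price than another has at least as much production.

If $p_s<p_{s+1}$, we would thus have $q_s\le q_{s+1}$. But (1) gives

$$q_s>D_s(p_{s+1})\ge D_{s+1}(p_{s+1})=q_{s+1}.$$

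Hence $p_s\ge p_{s+1}$. The inequality $q_s\ge q_{s+1}$ follows from the supply rule if the two prices differ, and from (1) if they are equal. ∎

### Proof of Lemma 2

Convexity of $d$ gives $q_s-q'_s\ge(p'_s-p_s)/h_s(p_s)$. Monotonicity of $D_s$ gives $\int_{p_s}^{p'_s}D_s(p)\,dp\ge q'_s(p'_s-p_s)$.

Both $a_s=1/h_s(p_s)$ and $a_s=q'_s$ are nonnegative and nonincreasing in $s$. For any such sequence,

$$\sum_{s\le k}a_sw_s(p'_s-p_s)=a_k(V'_k-V_k)+\sum_{s<k}(a_s-a_{s+1})(V'_s-V_s)\ge0 .$$

Both conclusions follow. ∎

### Proof of Lemma 3

The price cannot be zero at an equilibrium, since some generator would then produce at a loss. A generator's profit is concave in its output up to the point where the price reaches zero, and nonpositive from there on. The first-order conditions are therefore necessary and sufficient. They say that $p_s-\nu_i-y_{is}h_s(p_s)$ is nonnegative if $y_{is}>0$ and nonpositive if $y_{is}<x_i$. This is (5), which can be written as

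$$\alpha_s=d(p_s)+\sum_i\min\{\beta_sx_i,\;(p_s-\nu_i)^+d'(p_s)\}.$$

The right side is jointly continuous in $(p_s,x)$, and increases strictly from $0$ to $\infty$ with $p_s$. It is nondecreasing in $x_i$ and in $\beta_s$. Hence the root is unique, positive, continuous in $x$, and nonincreasing in $x_i$ and in $s$.

Finally, $\sigma_{is}(p)$ is nondecreasing in $p$ and nonincreasing in $s$. So $y_{is}$ is nonincreasing in $s$. ∎

### Proof of Lemma 4

Fix the rival capacities, and let $\pi_s(x_i)=(p_s-\nu_i)y_{is}$.

*Increasing capacity.* Raising $x_i$ by $\varepsilon$ does not raise the price, so by (5) it does not raise any rival's output. Generator $i$ could keep its old output, so $\pi_s$ does not fall. If $\lambda_{is}>0$, then $y_{is}=x_i$, and the option of producing $x_i+\varepsilon$ gives

$$\pi_s(x_i+\varepsilon)\ge\big(P_s(q_s+\varepsilon)-\nu_i\big)(x_i+\varepsilon)=\pi_s(x_i)+\varepsilon\lambda_{is}+o(\varepsilon).$$

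In all cases the quotient $[\pi_s(x_i+\varepsilon)-\pi_s(x_i)]/\varepsilon$ is therefore nonnegative, with lower limit at least $\lambda_{is}$. For small $\varepsilon$, local optimality bounds the expected weighted sum of these quotients by $K_i$. Fatou's lemma gives (8).

*Decreasing capacity.* Lower $x_i$ by $\varepsilon\in(0,x_i)$. The new price $p'_s$ is at least $p_s$, and the new output of $i$ is at least $y_{is}-\varepsilon$. Hence the quotient $[\pi_s(x_i)-\pi_s(x_i-\varepsilon)]/\varepsilon$ is at most $(p_s-\nu_i)^+\le P_s(0)$.

If $s>k_i$, the quotient is zero for small $\varepsilon$, because the solution of (5) is unchanged. If $s\le k_i$, the new output is $x_i-\varepsilon$ and the quotient equals

$$p_s-\nu_i-(x_i-\varepsilon)\,\frac{p'_s-p_s}{\varepsilon}.$$

In such a segment, rivals that were at capacity remain there. If $\mu_s=0$, then $p'_s=P_s(q_s-\varepsilon)$. If demand is affine, consumption falls by $(p'_s-p_s)/\beta_s$, and each of the $\mu_s$ rivals with spare capacity expands by at most this amount. Thus $\varepsilon\le(1+\mu_s)(p'_s-p_s)/\beta_s$. In every case,

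$$\liminf_{\varepsilon\to0}\,(p'_s-p_s)/\varepsilon\ge\theta_s .$$

For small $\varepsilon$, local optimality makes the expected weighted sum of the quotients at least $K_i$. They are uniformly bounded above, so the reverse Fatou lemma gives (9). ∎

### Proof of Proposition 1

Quantities without a superscript refer to $x$. We first show that if $p$ crosses $p^o$ at $k$, then for some $i$

$$\sum_{s\le k}w_s\big[M_s(p_s)-M_s(p_s^o)\big]<0,\qquad\text{where } M_s(p)=p-x_ih_s(p). \tag{A.2}$$

Let $z_{is}=y^o_{is}-y_{is}$. By (A.1), $\sum_iz_{ik}>0\ge\sum_iz_{i,k+1}$. Choose $i$ with $z_{ik}>z_{i,k+1}$. Then

$$y^o_{ik}-y^o_{i,k+1}>y_{ik}-y_{i,k+1}\ge0 .$$

So $y^o_{ik}>0$ and $y^o_{i,k+1}<x_i^o$, and (7) holds at $k$.

We also have $z_{i,k+1}\ge0$. This is trivial for $k=S$. For $k<S$ it follows from

$$y^o_{i,k+1}=\sigma_{i,k+1}(p^o_{k+1})\ge\sigma_{i,k+1}(p_{k+1})\ge y_{i,k+1}.$$

Therefore $z_{ik}>0$, and

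$$y_{ik}<y^o_{ik}\le\sigma_{ik}(p_k^o)\le\sigma_{ik}(p_k).$$

By (5) this forces $y_{ik}=x_i$. Hence $x_i<y^o_{is}$ for all $s\le k$. The hypothesis and (7) now give

$$\sum_{s\le k}w_s\big(M_s(p_s)-\nu_i\big)\le K_i<\sum_{s\le k}w_s\big(M_s(p^o_s)-\nu_i\big),$$

which proves (A.2).

*Capacity.* Suppose $p_1>p_1^o$. Let $k$ be the largest index such that $p_s>p^o_s$ for all $s\le k$. Then $p$ crosses $p^o$ at $k$. Each $M_s$ is increasing, so this contradicts (A.2). Hence $X\ge q_1\ge q_1^o=X^o$.

*Cumulated prices.* Let demand be regular. Put $A_k=V_k-V_k^o$ and $A_0=0$. Suppose the maximum of $A$ is positive, and let $k$ be its first maximizer. Then (A.2) holds for some $i$.

The function $\varphi=1/d'$ is convex and nonincreasing. Thus $M_s$ is concave, with supergradient

$$\omega_s=1-x_i\beta_s\varphi'_+(p_s)$$

at $p_s$, where $\varphi'_+\le0$ is the right derivative. Since $p_s$ is nonincreasing and $\beta_s$ is nondecreasing in $s$, we have $1\le\omega_1\le\dots\le\omega_k$. With $\omega_0=0$,

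$$\sum_{s\le k}w_s\big[M_s(p_s)-M_s(p_s^o)\big]\ge\sum_{s\le k}\omega_sw_s(p_s-p_s^o)=\sum_{s\le k}(\omega_s-\omega_{s-1})(A_k-A_{s-1})\ge0 .$$

This contradicts (A.2). ∎

### Proof of Proposition 2

Suppose the maximum of $V_k^m-V_k$ is positive, and let $k$ be its first maximizer. Then $p^m$ crosses $p$ at $k$, so $q_k>q_{k+1}$ by (A.1). Some generator $i$ therefore has $y_{ik}>y_{i,k+1}$. It has $x_i>0$ and $k_i\le k$, and $p_s>\nu_i$ for all $s\le k$. The hypothesis gives

$$K_i\le V_k-\nu_iW_k<V_k^m-\nu_iW_k,$$

contradicting (4).

In particular $p_1\ge p_1^m$. Since $K_i>0$, the hypothesis also forces $k_i\ge1$ whenever $x_i>0$. Hence $X=q_1\le q_1^m\le X^m$. ∎

### Proof of Theorem 1

By Lemma 4 and $\theta_s\ge0$, the vector $x^c$ satisfies the hypotheses of Propositions 1 and 2. These propositions and Lemma 2 give (a) and (b).

For (c), suppose $q_k^c<q_k^o$, so that $p_k^c>p_k^o$. Some generator $i$ has $y^c_{ik}<y^o_{ik}\le\sigma_{ik}(p^c_k)$, and hence $y^c_{ik}=x_i^c<x_i^o$. By (a), the other generator $j$ has $x_j^c>x_j^o$. Since $q_k^c<X^o\le X^c$, generator $j$ has spare capacity in segment $k$ at $x^c$. Thus $1\le k_j<k\le k_i$ at $x^c$, where the first inequality comes from (9).

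For $s\le k_j$ we then have $\mu_s=0$ and $q^c_s=X^c\ge q_s^o$, so $p^c_s\le p^o_s$. Conditions (9) and (6) give

$$K_j\le\sum_{s\le k_j}w_s\big(p_s^c-\nu_j-x_j^ch_s(p^c_s)\big)<\sum_{s\le k_j}w_s\big(p_s^o-\nu_j-x_j^oh_s(p^o_s)\big)\le K_j,$$

a contradiction. ∎

### Proof of Theorem 2

Number the generators with $x_i^c=0$ as $N+1,\dots,n$. The indices $k_r$ refer to $x^c$, and $k_0=0$. Define

$$e_s=q_s^c-q_s^o=\frac{p_s^o-p_s^c}{\beta_s},\qquad u_r=\Big(1-\frac1r\Big)x_r^c,\qquad Z_r=\sum_{j>r}(x_j^c-x_j^o).$$

*Step 1: investment.* Let $1\le r\le N$. By (9), $k_r\ge1$. In segments $s\le k_r$, only generators $1,\dots,r-1$ can have spare capacity, so $\theta_s\ge\beta_s/r$. By (6) and (9),

$$\sum_{s\le k_r}w_s(p_s^o-\nu_r-\beta_sx_r^o)\le K_r\le\sum_{s\le k_r}w_s(p_s^c-\nu_r-\beta_sx_r^c/r).$$

Hence $\sum_{s\le k_r}w_s\beta_s(e_s+x_r^c/r-x_r^o)\le0$, which implies

$$x_r^c-x_r^o\le u_r-\min_{s\le k_r}e_s. \tag{A.3}$$

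*Step 2: operations.* Let $0\le r<N$ and $k_r<s\le k_{r+1}$. For $j>r$ we have $y^c_{js}=x_j^c$ and $y^o_{js}\le x_j^o$. For $j\le r$ we have $y^c_{js}=(p^c_s-\nu_j)^+/\beta_s$ and $y^o_{js}\le(p^o_s-\nu_j)^+/\beta_s$, so $y^c_{js}-y^o_{js}\ge-e_s^+$. Summing over $j$ gives

$$e_s+re_s^+\ge Z_r. \tag{A.4}$$

*Step 3: induction.* Put

$$f_r=X^c-X^o-\sum_{j=1}^r\frac{u_j}{j+1},$$

which is nonincreasing in $r$. The first inequality of (10) says that $f_N\le0$. Suppose instead that $f_N>0$. We claim that, for $r=0,\dots,N$,

$$Z_r\ge(r+1)f_r\qquad\text{and}\qquad e_s\ge f_r\ \text{ for all } s\le k_r .$$

This is immediate for $r=0$. Assume it for some $r<N$. For $k_r<s\le k_{r+1}$, relation (A.4) gives $e_s+re_s^+\ge(r+1)f_r>0$, and hence $e_s\ge f_r$. So $e_s\ge f_r\ge f_{r+1}$ for all $s\le k_{r+1}$. By (A.3),

$$Z_{r+1}=Z_r-(x^c_{r+1}-x^o_{r+1})\ge(r+1)f_r-u_{r+1}+f_r=(r+2)f_{r+1}.$$

This proves the claim, and hence $Z_N>0$. But $Z_N=-\sum_{j>N}x_j^o\le0$, a contradiction.

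The second inequality of (10) holds because $r(r+1)-6(r-1)=(r-2)(r-3)\ge0$ for every integer $r$. It gives $X^c-X^o\le X^c/6$. Theorem 1 supplies the remaining bounds. ∎

### Proof of Proposition 3

We use the following test for a best reply, here and in the examples. Fix a generator and the capacities of its rivals. Suppose there are numbers $c_s$ and functions $\rho_s$ with three properties.

1. The total investment and operating cost of any plan with outputs $y_s$ is at least $\sum_sw_sc_sy_s$, with equality at the candidate.
2. Whatever capacity the generator chooses, its revenue rate in the spot equilibrium of segment $s$ is at most $\rho_s(y_s)y_s$, with equality at the candidate.
3. Each candidate output maximizes $(\rho_s(y)-c_s)y$ over $y\ge0$.

Summing over segments shows that the candidate is a global best reply. For a specialized generator, property 1 holds if $c_s\ge\nu_i$ for all $s$, $c_s=\nu_i$ for $s>k_i$, and $\sum_sw_s(c_s-\nu_i)=K_i$.

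Let $\varepsilon>0$ and $0<g\le2$. With the price convention of Section 5.4, take $\beta_s=1$ and

$$w=(\varepsilon,1),\quad\alpha=(100,32),\quad\nu=(20,0),\quad K_1=\varepsilon(68-2g),\quad K_2=\varepsilon(76-g)+14 .$$

Put $\delta=2/(1+\varepsilon)$. At $x^o=(g+\delta,\,12-2\delta)$, the prices are $(88-g+\delta,\,20+\delta)$. The scarcity rents are $(68-2g,\,0)$ for generator 1 and $(76-g+3\delta,\,8+3\delta)$ for generator 2. Thus (6) holds.

Now consider $x^c=(g,12)$. The prices are $(88-g,\,20)$, with $k_1=1$ and $k_2=2$.

Whenever generator 1 produces, the price exceeds $20$ and generator 2 supplies $12$. Generator 1 therefore passes the test with $\rho=(88-y,\,20-y)$ and $c=(88-2g,\,20)$.

For generator 2 take $c=(76-g,\,14)$. The peak price is never below its value $40$ under unlimited capacities, so generator 1 always supplies $g$ at the peak. The peak objective is then $(24-y)y$, which is maximal at $12$. In segment 2, generator 1 supplies $\min\{g,(12-y)^+/2\}$. The objective there is at most

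$$\max\{(12-y/2)y,\ (18-g-y)y\},$$

and it equals $72$ at $y=12$.

The first term never exceeds $72$, and it dominates the second when $y\ge12-2g$. Outputs are continuous in capacities, so $x^c$ is a local equilibrium for every $g$. The second term never exceeds $(18-g)^2/4$, so $x^c$ is a closed-loop equilibrium when $g\ge18-12\sqrt2\approx1.03$.

As $\varepsilon\to0$,

$$\frac{X^c-X^o}{x_2^c}=\frac\delta{12}\to\frac16,\qquad\frac{X^c}{X^o}\to\frac{12+g}{10+g}.$$

Taking $g=1.1$ proves (a) and (c), since $131/111>1.18$. Letting $g\to0$ proves (b). ∎

### Verification of Examples 1 to 3

The competitive and open-loop entries of Examples 1 and 2 satisfy the conditions of Sections 3 and 4 by substitution. In Example 3, the open-loop outputs are $(27,27,6)$ and $(49,38,38)$. The scarcity rents are $(347,58,0)$ for generator 1, $(375,97,18)$ for the base plants and $(175,0,0)$ for the peak plants. They sum to the respective investment costs, so the Karush-Kuhn-Tucker conditions hold.

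For the closed-loop entries we apply the test above with the data below. A dash marks a segment with $\alpha_s\le\nu_i$, in which the generator never produces.

| Example | Generator | $\rho_s(y)$ | $c_s$ | Outputs |
|---|---|---|---|---|
| 1 | 1 | $25-y$, – | $15,\ 5$ | $5,\ 0$ |
| 1 | 2 | $22-y,\ 5-y$ | $18,\ 1$ | $2,\ 2$ |
| 2 | 1 | $356-y,\ 106-y$, – | $306,\ 100,\ 100$ | $25,\ 3,\ 0$ |
| 2 | 2 | $371-y,\ 123-y/2$, – | $291,\ 83,\ 12$ | $40,\ 40,\ 0$ |
| 2 | 3 | $335-y,\ 105-y/2,\ 12-y$ | $327,\ 101,\ 4$ | $4,\ 4,\ 4$ |
| 3 | 1 | $450-y,\ 155-y,\ 55-y$ | $400,\ 105,\ 50$ | $25,\ 25,\ 2.5$ |
| 3 | 2 | $475-y,\ 175-y,\ 75-y/2$ | $375,\ 85,\ 30$ | $50,\ 45,\ 45$ |

Property 3 is immediate, as is property 1 for specialized generators. In the last row, property 1 holds for base plants because $490=375+85+30$. It holds for peak plants because $175+200=375$, their operating cost $200$ exceeds $85$ and $30$, and the candidate runs them only at the peak.

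It remains to check property 2. A specialized rival $j$ runs at capacity whenever the price is at least $\nu_j+x_j$.

*Example 1.* When generator 1 produces, the price exceeds $5$, so generator 2 supplies $2$. When generator 2 deviates, the peak price stays at or above $32/3>10$, so generator 1 supplies $(5,0)$.

*Example 2.* The peak price is never below its unconstrained value $128$, so the rivals of any deviator run at capacity at the peak. Only generator 3 can produce in segment 3. In segment 2 there are three cases.

- If generator 1 deviates and produces, the price exceeds $100$, so both rivals run at capacity.
- If generator 2 deviates and produces $y>0$, then generator 3 supplies $4$ and generator 1 supplies $(46-y)^+/2$.
- If generator 3 deviates, the price is at least $55>52$. So generator 2 supplies $40$ and generator 1 supplies $(10-y)^+/2$.

*Example 3.* For any portfolio, the first-order conditions give generator 2 a continuous nondecreasing supply that is at most $p$. The spot equilibrium is thus unique, as in Lemma 3. At the candidate this supply is $\min\{45,p\}+\min\{5,(p-245)^+\}$.

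If generator 1 deviates, the peak price is at least $250$. In the other segments the price lies in $(50,200]$ whenever generator 1 produces. It thus faces rival outputs $(50,45,45)$.

If generator 2 deviates, the prices in the first two segments are at least $87.5>75$, so generator 1 supplies $25$ there. In segment 3, generator 1 supplies $(50-y)^+/2$.

These rival outputs give the bounds $\rho_s$ in the table. ∎

### Proof of Theorem 3

Capacity above $\alpha_1/\beta_1$ is never used, and building it is strictly dominated. Payoffs are continuous by Lemma 3. A game with finitely many players, nonempty compact metric strategy sets and continuous payoffs has a mixed equilibrium (Glicksberg (1952)). By continuity, every point of an equilibrium support is a best reply, so Lemma 4 applies to it.

**Part (a).** Prices at $(\overline x_i,x_{-i})$ are almost surely at least those at $\overline x$. For fixed $x_i$, the rent $\lambda_{is}$ is nondecreasing in the price. Hence (8) shows that $\overline x$ satisfies the hypothesis of Proposition 1.

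Similarly, prices at $(\underline x_i,x_{-i})$ are almost surely at most those at $\underline x$. For $\underline x_i>0$, the function $(p-\nu_i)\mathbf 1\{\sigma_{is}(p)\ge\underline x_i\}$ is nondecreasing in $p$. Hence (9) shows that $\underline x$ satisfies the hypothesis of Proposition 2. The two propositions give (a).

**Part (b).** Demand is affine, so expected prices and quantities form a profile. This remains true when one generator's capacity is held fixed.

*Step 1: $\mathbb EV_k\le V_k^o$.* Suppose the maximum of $\mathbb EV_k-V_k^o$ is positive, and let $k$ be its first maximizer. Then $\mathbb Ep_k>p_k^o$, and $q_k^o>q_{k+1}^o$ by (A.1). We claim that $\underline x_i\ge y^o_{ik}$ for both generators.

Suppose $\underline x_i<y^o_{ik}$, and let $j$ be the rival. Let $\tilde p_s$ be the expected price when $x_i=\underline x_i$. Then $\tilde p_s\ge\mathbb Ep_s$, so

$$\sum_{s\le k}w_s\tilde p_s>V_k^o .$$

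Put $\ell=\max\{k,k_i(x^o)\}$. Then $y^o_{is}>\underline x_i$ for all $s\le\ell$, and (7) holds at $\ell$.

If $\ell>k$, the open-loop output of $i$ is the same in segments $k$ and $k+1$, so that of $j$ falls. Hence $y^o_{js}=\sigma_{js}(p_s^o)$ for all $s>k$. For $k<s\le\ell$ and $x_i=\underline x_i$, a price below $p_s^o$ would give $q_s\le\underline x_i+y^o_{js}<q_s^o$, which is incompatible with demand. Thus $\tilde p_s\ge p_s^o$ in these segments.

Whether or not $\ell>k$, relations (8) and (7) now give

$$K_i\ge\sum_{s\le\ell}w_s(\tilde p_s-\nu_i-\beta_s\underline x_i)>\sum_{s\le\ell}w_s(p^o_s-\nu_i-\beta_sy^o_{is})=K_i .$$

This contradiction proves the claim.

By the claim and (5), a realization with $p_k>p_k^o$ would have $y_{ik}\ge y^o_{ik}$ for both generators, which is incompatible with demand. Hence $\mathbb Ep_k\le p_k^o$, contradicting the choice of $k$.

So $\mathbb EV_k\le V_k^o$ for all $k$. The case $k=1$ gives $\mathbb EX^c\ge\mathbb Eq_1\ge q_1^o=X^o$.

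*Step 2: $\overline x_1+\overline x_2\le X^m$.* Let

$$R_j(z)=\sum_sw_s(\alpha_s-\nu_j-\beta_sz)^+ .$$

Since $p_s^m\ge\alpha_s-\beta_sX^m$, condition (3) gives $R_j(X^m)\le K_j$. The function $R_j$ is nonincreasing, and strictly decreasing where it is positive. As $K_j>0$, it follows that

$$K_j\le R_j(z)\quad\Longrightarrow\quad z\le X^m. \tag{A.5}$$

Let $\overline x_j>0$. In segments where $j$ runs at capacity we have $\mu_s\le1$. So (9) gives

$$K_j\le\mathbb E\sum_{s\le k_j}w_s\big(p_s(\overline x_j,x_{-j})-\nu_j-\beta_s\overline x_j/2\big). \tag{A.6}$$

In these segments $p_s\le\alpha_s-\beta_s\overline x_j$. By (A.5),

$$\tfrac32\,\overline x_j\le X^m. \tag{A.7}$$

Next let

$$G(z)=\mathbb E\sum_sw_s\big(p_s(\underline x_j,x_{-j})-\nu_j-\beta_sz\big)^+ .$$

Relation (A.6) and the monotonicity of prices give $G(\overline x_j/2)\ge K_j$, while (8) gives $G(\underline x_j)\le K_j$. Since $G$ is also strictly decreasing where it is positive,

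$$\underline x_j\ge\overline x_j/2. \tag{A.8}$$

If at most one of $\overline x_1,\overline x_2$ is positive, (A.7) completes the step. Otherwise, name the generators so that $k_i(\overline x)\le k_j(\overline x)$.

At $(\overline x_i,x_j)$ with $x_j\le\overline x_j$, no segment has $i$ at capacity and $j$ below capacity. Indeed, such an outcome would also solve (5) at $\overline x$, contradicting $k_i(\overline x)\le k_j(\overline x)$. So $\mu_s=0$ in every term of (9) for generator $i$ at $\overline x_i$. This gives $K_i\le R_i(2\overline x_i+\underline x_j)$. By (A.5) and (A.8),

$$2\overline x_i+\tfrac12\overline x_j\le X^m .$$

Adding (A.7) yields $\overline x_i+\overline x_j\le X^m$.

*Step 3: $V_k^m\le\mathbb EV_k$.* Number the generators so that $\nu_1\ge\nu_2$. Let $(\tilde p,\tilde q)$ now be the expected profile when $x_2=\overline x_2$. Since $\tilde p_s\le\mathbb Ep_s$, it suffices to show that $V_k^m\le\tilde V_k$ for all $k$.

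Suppose not, and let $k$ be the first maximizer of $V^m_k-\tilde V_k$. Then $\tilde p_k<p_k^m$, and (A.1) gives $\tilde q_k>q_k^m$ and $\tilde q_k>\tilde q_{k+1}$. By Step 2, $q_k^m<\tilde q_k\le X^m$. Some competitive capacity is thus idle in segment $k$, so $\tilde p_k<p_k^m\le\nu_1$.

For some value of $x_1$ we therefore have $p_s(x_1,\overline x_2)<\nu_1$ for all $s\ge k$. A solution of (5) with price below $\nu_1$ remains a solution for every $x_1$. Hence, with $x_2=\overline x_2$, the outcome in segments $s\ge k$ is deterministic and generator 1 is idle there. In particular,

$$y_{2k}=\tilde q_k>\tilde q_{k+1}=y_{2,k+1}.$$

It follows that $\overline x_2>0$, and that in every realization $k_2\le k$ and $p_s>\nu_2$ for $s\le k$. By (9),

$$K_2\le\tilde V_k-\nu_2W_k<V_k^m-\nu_2W_k,$$

contradicting (4).

Finally, Lemma 2 applied to the expected profile turns Steps 1 and 3 into $Y_k^o\le\mathbb EY_k^c\le Y_k^m$. ∎

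## Notation

| Symbol | Meaning |
|---|---|
| $w_s$, $W_k$ | duration of segment $s$, and of the first $k$ segments |
| $K_i$, $\nu_i$ | investment and operating costs |
| $x_i$, $X$ | individual and total capacity |
| $y_{is}$, $q_s$, $p_s$ | individual output, total output and price |
| $D_s$, $P_s$, $h_s$ | demand, inverse demand and its absolute slope |
| $\sigma_{is}$, $\lambda_{is}$ | unconstrained Cournot supply and scarcity rent |
| $k_i$ | number of segments in which generator $i$ runs at capacity |
| $\mu_s$ | number of generators with spare capacity |
| $Y_k$, $V_k$, $C$ | cumulated energy, cumulated price and consumer surplus |
| $\underline x_i$, $\overline x_i$ | ends of the support of a mixed strategy |
| $m$, $o$, $c$ | competitive, open-loop and closed-loop equilibria |
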